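\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.54cm]{geometry}
\usepackage[numbers,square,comma]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Ngen}{N_{\mathrm{gen}}}
\newcommand{\Ncvx}{N_{\mathrm{cvx}}}

\title{Sharp Sample Complexity Exponents for Simulation-Based Multistage Stochastic Programming under Markovian Uncertainty}
\author{Claude}
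\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample average approximation needs a number of samples that is exponential in the horizon $T$ of a multistage stochastic program. For Markovian data, Park and Hanasusanto obtain a polynomial bound from trajectories, but its degree grows with the dimension $p$ of the data and it requires Lipschitz conditional expectations. We determine the optimal exponents when the process can be simulated from any state and no continuity in the data is assumed. The process is time-homogeneous, and its unknown transition density is bounded below and bounded in $L^2$. The value functions lie in $[0,1]$ and are Lipschitz in a bounded $d$-dimensional decision. Let $\kappa=T/\epsilon$ and $H=2\log\kappa/\log\log\kappa$. As $\kappa\to\infty$ with $T\ge\log(1/\epsilon)$, the minimax number of samples needed to operate an $\epsilon$-optimal policy is $T(\kappa^4d^H)^{1+o(1)}$. For convex problems with extended relatively complete recourse it is $T(\kappa^2d^H)^{1+o(1)}$. For given Lipschitz and density bounds, the $o(1)$ terms are uniform in $d$, and the upper bounds hold for every $p$. If time-homogeneity or the $L^2$ bound is dropped, nonconvex problems admit no polynomial bound, even for $d=1$. The results concern samples and not running time.
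\end{abstract}

\section{Introduction}
We study the multistage stochastic programming (MSP) problem
\begin{equation}\label{eq:msp}
\min_{\x_1\in\mc X_1(\x_0,\bxi_1)}c_1(\x_1,\bxi_1)+\EE\Big[\cdots+\EE\Big[\min_{\x_T\in\mc X_T(\x_{T-1},\bxi_T)}c_T(\x_T,\bxi_T)\,\Big|\,\bxi_{T-1}\Big]\cdots\Big|\,\bxi_1\Big].
\end{equation}
The decisions $\x_t$ lie in $\mathbb R^d$, the data $\bxi_t$ form a time-homogeneous Markov process on $\Xi\subseteq\mathbb R^p$, and $\x_0$ and $\bxi_1$ are given. The costs and feasible regions are known, whereas the law of the process is not.

The classical approach is sample average approximation (SAA), which grows a scenario tree by drawing successors of each node from a simulator. The analysis of \citet{sn} and \citet{shapiro} calls for about $\epsilon^{-2T}$ samples to reach accuracy $\epsilon$; see also \citet{reaiche} and \citet{jiang}. \citet{ph} remove the exponential dependence on $T$ with their Markov Recombining Scenario Tree (MRST) method. It uses two historical trajectories, and they give the bound $\widetilde{\mc O}(T^{p+3}\epsilon^{-p-2})$ for the first-stage decision. Their hypotheses on the process are of two kinds. The transition density is bounded below and square-integrable, and the conditional expectations of the value functions are Lipschitz in the current state. They attribute the exponent $p$ to the fact that the conditional distribution is unknown.

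This leads to a basic question. With the simulator that SAA already uses, do the hypotheses on the density alone remove both the curse of the horizon and the exponent $p$, and what is then the true complexity? The known mechanisms do not settle it. Without continuity, samples cannot be shared between nearby states. Without a formula for the density, they cannot be shared by importance sampling, as in \citet{rust} and \citet{bg}. Multilevel nested simulation needs neither, but for long horizons its known bounds have exponents that grow with the number of actions and with the effective horizon (\citet{beck}).

We answer this question. Throughout, put
\begin{equation}\label{eq:H}
\kappa=T/\epsilon,\qquad \Lambda=\log\kappa,\qquad H=2\Lambda/\log\Lambda .
\end{equation}
Our contributions, for bounded decisions and value functions that are bounded and Lipschitz in the decision, are the following.
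\begin{enumerate}
\item For densities that are bounded below and bounded in $L^2$, we construct a method that operates an $\epsilon$-optimal policy with $T(\kappa^4d^H)^{1+o(1)}$ simulated transitions. For convex problems with extended relatively complete recourse, it needs $T(\kappa^2d^H)^{1+o(1)}$. For fixed $d$, these bounds are $T^5\epsilon^{-4}$ and $T^3\epsilon^{-2}$ up to a factor $\kappa^{o(1)}$, whatever the value of $p$. The method rests on a regularity principle: since every stage uses the same kernel, simulating a few value functions suffices to predict the conditional expectations of all the others.
\item We prove matching lower bounds for all adaptive schemes when $T\ge\log(1/\epsilon)$, uniformly in $d$. Thus the exponent $4$ is intrinsic, and convexity lowers it to $2$. Even for convex problems, no bound is polynomial in $d$, $T$ and $1/\epsilon$ together.
\item We show that time-homogeneity and the $L^2$ bound are both essential. Without either one, nonconvex problems with $d=1$ can require $\kappa^{\Omega(\log\log\kappa)}$ samples, and convex problems with large fixed $d$ can require $\kappa^{\Omega(\log d)}$.
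\end{enumerate}
The quantity $H$ acts as an effective number of stages. A kernel with a fixed $L^2$ bound can carry $k$ independent signals of strength about $k^{-1/2}$. Passing through all of them in turn attenuates a cost by about $k^{-k/2}$, and this reaches the per-stage tolerance $1/\kappa$ at $k\approx H$.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. Distances between decisions are measured in the maximum norm. Medians and clipping of vectors are coordinatewise. Constants in $\mc O(\cdot)$ and rates in $o(\cdot)$ depend only on the constants $L,\beta,B$ of Section~\ref{sec:upper}, and limits are taken as $\kappa\to\infty$. The problem data are Borel, and all selections are taken universally measurable.

\section{Problem Statement}\label{sec:problem}
Let $\nu$ be a known probability measure on $\Xi$ from which we can draw, such as the uniform distribution. The transition kernel is $P(\bxi,\mathrm d\bxi')=f(\bxi'|\bxi)\,\nu(\mathrm d\bxi')$, and we write $PQ(\x,\bxi)=\int Q(\x,\bxi')P(\bxi,\mathrm d\bxi')$. The value functions of \eqref{eq:msp} are $Q_{T+1}=0$ and
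\begin{equation}\label{eq:dp}
Q_t(\y,\bxi)=\min_{\x\in\mc X_t(\y,\bxi)}\;c_t(\x,\bxi)+PQ_{t+1}(\x,\bxi),\qquad t\in[T].
\end{equation}

A \emph{scheme} knows everything except $f$. It observes $\bxi_1,\bxi_2,\dots$ in turn and chooses $\x_t\in\mc X_t(\x_{t-1},\bxi_t)$ before seeing $\bxi_{t+1}$. At any time, it may name a state $\bxi$ and receive a fresh \emph{sample} from $P(\bxi,\cdot)$. We count all samples, whether drawn offline or during operation. By telescoping, the \emph{regret} of a scheme is
\begin{equation}\label{eq:regret}
\EE\sum_{t=1}^Tc_t(\x_t,\bxi_t)-Q_1(\x_0,\bxi_1)
=\sum_{t=1}^T\EE\Big[c_t(\x_t,\bxi_t)+PQ_{t+1}(\x_t,\bxi_t)-Q_t(\x_{t-1},\bxi_t)\Big].
\end{equation}
We call the bracket the \emph{gap} at stage $t$. Gaps are nonnegative, so a bound on the regret also bounds the expected suboptimality of the first-stage decision.

\subsection{Dictionary Recombination Method}
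Fix a grid $\mc G$ of $m$ decisions. An \emph{estimator} $U$ is a randomized procedure that takes a state $\bxi$ and returns numbers $U(\x,\bxi)$ for all $\x\in\mc G$. Different runs are independent, and $\cost(U)$ is the largest number of samples used in a run. The estimator $U^+$ draws $\bxi'\sim P(\bxi,\cdot)$ and runs $U$ at $\bxi'$. Its mean is denoted by $PU$. The average of $n$ runs of $U$ is $\avg_n[U]$.

We build estimators $V_t^l$ of the value functions at accuracy levels $l=1,2,\dots$, with $V_t^l=0$ for $l\le0$. For a lag $s$, we use the decomposition
\begin{equation}\label{eq:split}
PV_{t+1}^l=\sum_{j=1}^{l-s}P\big(V_{t+1}^j-V_{t+1}^{j-1}\big)+P\big(V_{t+1}^l-V_{t+1}^{l-s}\big).
\end{equation}
The sum involves only coarser levels and is estimated by multilevel Monte Carlo (\citet{heinrich}, \citet{giles}). Simulating the last term at every stage would produce a tree of depth $T$. That term is small, however, so a rough prediction of it suffices. The prediction comes from the following object.

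\begin{definition}\label{def:dict}
Fix $W>0$ and an integer $n_0$. A \emph{dictionary} of length $k$ consists of estimators $U_1,\dots,U_k$ with values in $[-W,W]$ and matrices $\Gamma_{ji}\in[-1,1]^{\mc G\times\mc G}$ for $j<i\le k$. Its \emph{encoder} takes a state $\bxi$ and computes, for $i=1,\dots,k$,
\begin{equation}\label{eq:encoder}
r_i(\x)=\avg_{n_0}[U_i^+](\x,\bxi)-\sum_{j<i}\alpha_j\Gamma_{ji}(\x^j,\x),\qquad
\x^i\in\arg\max_{\x\in\mc G}|r_i(\x)|,\qquad \alpha_i=r_i(\x^i).
\end{equation}
\end{definition}

The code $(\alpha_i,\x^i)_{i\le k}$ plays the part of a node in a recombining tree: states with the same code receive the same prediction, wherever they lie in $\Xi$. The encoder is a sampled form of matching pursuit (\citet{mz}) applied to the unknown density. An entry is added only when a prediction fails, and the $L^2$ bound limits the length of a dictionary independently of the number of stages.

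\section{Sample Complexity Analysis}\label{sec:upper}
Fix $L\ge1$, $\beta\in(0,1)$ and $B>1$. We make the following assumptions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} There is a compact set $\mc Z\subseteq[-1,1]^d$ containing $\x_0$ such that $\mc X_t(\y,\bxi)$ is a nonempty compact subset of $\mc Z$ for all $t$, $\y\in\mc Z$ and $\bxi\in\Xi$. Each $c_t(\cdot,\bxi)$ is continuous on $\mc Z$.
\item\label{A2} Each $Q_t(\cdot,\bxi)$ takes values in $[0,1]$ and is $L$-Lipschitz on $\mc Z$.
\item\label{A3} The density $f$ is the same at every stage, $f\ge\beta$, and $\int f(\bxi'|\bxi)^2\,\nu(\mathrm d\bxi')\le B$ for all $\bxi\in\Xi$.
\end{enumerate}
We call an instance \emph{convex} if it also satisfies the following condition.
\begin{enumerate}[label=(\textbf{C})]
\item\label{C} The set $\mc Z$ and the functions $c_t(\cdot,\bxi)$ are convex. On the closed $1/L$-neighborhood $\mc Z^+$ of $\mc Z$, each $\mc X_t(\cdot,\bxi)$ has a convex graph and nonempty compact values in $\mc Z$, and \eqref{eq:dp} lies in $[0,1]$.
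\end{enumerate}
Up to scaling, \ref{A1}--\ref{A3} are the first three assumptions of \citet{ph}, except that we take the bounding set and the $L^2$ bound to be uniform. Their Lipschitz assumption in $\bxi$ is dropped. Condition \ref{C} is a quantitative form of extended relatively complete recourse (\citet{glp}).

Let $\Ngen$ be the infimum of the numbers $N$ for which some scheme has regret at most $\epsilon$ and draws at most $N$ samples in expectation on every instance satisfying \ref{A1}--\ref{A3}. Here $T$ and $d$ are given, while $p$, $\Xi$ and $\nu$ are arbitrary. Define $\Ncvx$ in the same way for convex instances. We state the main results first.

\begin{theorem}[Minimax Sample Complexity]\label{thm:main}
Fix $L,\beta,B$ and let $\epsilon\in(0,1]$. As $\kappa\to\infty$ with $T\ge\log(1/\epsilon)$, uniformly in $d\ge1$,
\[
\Ngen=T\big(\kappa^4d^H\big)^{1+o(1)},\qquad \Ncvx=T\big(\kappa^2d^H\big)^{1+o(1)} .
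\]
The upper bounds hold without the restriction $T\ge\log(1/\epsilon)$.
\end{theorem}

\begin{theorem}[Role of the Assumptions]\label{thm:nec}
Weaken \ref{A3} in one of two ways: remove the $L^2$ bound, or keep both bounds and let the density depend on the stage, with a simulator for each stage. In either case there are constants $c,d_0>0$ such that, for all large $\kappa$ and $T\ge\log(1/\epsilon)$,
\[
\Ngen\ge T\kappa^{c\log\log\kappa}\quad\text{for all }d\ge1,\qquad
\Ncvx\ge T\kappa^{c\log d}\quad\text{for all }d\ge d_0 .
\]
\end{theorem}

Since $\Lambda^H=\kappa^2$, the rates in Theorem~\ref{thm:main} are $T(d\Lambda^2)^{(1+o(1))H}$ and $T(d\Lambda)^{(1+o(1))H}$, and we prove them in this form. This section establishes the upper bounds. We give three lemmas, analyze the dictionary, and then bound the error and the cost of a backward pass. Section~\ref{sec:lower} contains the lower bounds.

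Adjoin to $\Xi$ a state $\circ$ that is never entered, with $P(\circ,\cdot)=\nu$. As in the splitting of \citet{nummelin}, let $R=P-\beta\nu$. This is a nonnegative kernel of mass $1-\beta$, and $RU(\x,\bxi)=PU(\x,\bxi)-\beta PU(\x,\circ)$. Define
\[
\mu=\frac\beta2\sum_{k\ge0}\Big(1-\frac\beta2\Big)^k\,\frac{\delta_{\bxi_1}+\delta_\circ}{2}\,P^k,
\qquad
\|U\|^2=\int\max_{\x\in\mc G}\EE\big[U(\x,\bxi)^2\big]\,\mu(\mathrm d\bxi).
\]
A draw from the probability measure $\mu$ takes at most $2/\beta$ samples on average. The norm also applies to deterministic functions, and it satisfies the triangle inequality under any coupling. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, and set $\bar B=8B/\beta$.

\begin{lemma}\label{lem:mu}
The states $\bxi_1$ and $\circ$ each have $\mu$-mass at least $\beta/4$. Each $P(\bxi,\cdot)$ has a density $\phi_\bxi$ with respect to $\mu$, and $\|\phi_\bxi\|_\mu^2\le\bar B$. Every estimator satisfies
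\[
\|PU\|\le\|U^+\|\le\sqrt2\,\|U\|,\qquad \|RU\|\le(1-\beta/4)\|U\|.
\]
\end{lemma}
\begin{proof}
The term $k=0$ gives the two atoms. The term $k=1$ gives $\mu\ge\beta\nu/8$, so $\|\phi_\bxi\|_\mu^2=\int f(\cdot|\bxi)^2\frac{\mathrm d\nu}{\mathrm d\mu}\,\mathrm d\nu\le\bar B$. Let $v(\bxi)=\max_\x\EE[U(\x,\bxi)^2]$. Then $\EE[(U^+)^2]\le Pv$, and $(RU)^2\le(1-\beta)Pv$ by the Cauchy--Schwarz inequality. Integrate these bounds, using $\mu P\le\mu/(1-\beta/2)$ and $(1-\beta)/(1-\beta/2)\le(1-\beta/4)^2$.
\end{proof}

\begin{lemma}\label{lem:median}
Let $M$ be the median of $b\ge4$ independent copies of a random vector $Y$ with $\EE(Y(\x)-a(\x))^2\le\sigma^2$ for all $\x$ in a finite set $\mc S$. Then $\PP(\max_{\mc S}|M-a|>u\sigma)\le|\mc S|(2/u)^b$ for $u\ge1$. If $|\mc S|\le2^b$, then $\EE\max_{\mc S}|M-a|^2\le(6\sigma)^2$.
\end{lemma}
\begin{proof}
If $|M(\x)-a(\x)|>u\sigma$, then at least $b/2$ copies deviate by more than $u\sigma$. By Chebyshev's inequality, this has probability at most $2^bu^{-b}$. A union bound gives the first claim. The second follows from $16+\int_4^\infty2u(4/u)^4\,\mathrm du=32$.
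\end{proof}

A minimization over a set $\mc S$ therefore costs a factor $\log|\mc S|$ in samples. For the whole grid this factor is of order $d\Lambda$. The next lemma shows that, under convexity, a crude estimate reduces the minimization to a much shorter list.

\begin{lemma}\label{lem:short}
Let $\mc X\subset\mathbb R^d$ be nonempty, compact and convex, let $\check F:\mc X\to\mathbb R$ be bounded, and let $\lambda,\eta\in(0,1)$. There is a set $\mc S\subseteq\mc X$ of at most $J(\lambda,\eta):=(1+16d/\lambda)^d\log_2(32/\eta)$ points such that
\[
\min_{\mc S}F\le\min_{\mc X}F+\lambda E+\eta
\]
for every continuous convex $F$ with $E:=\sup_{\mc X}|F-\check F|\le4$.
\end{lemma}
\begin{proof}
For each $r\in\{\eta,2\eta,4\eta,\dots\}$ with $r\le16$, let $\mc K_r$ be the closed convex hull of $\{\check F\le\inf\check F+r\}$. By the theorem of \citet{john}, there are coordinates on its affine hull in which $\mc K_r$ contains the Euclidean unit ball and lies in the concentric ball of radius $d$. In these coordinates, let $\mc S_r$ be a maximal $\lambda/8$-separated subset of $\mc K_r$. Comparing volumes gives $|\mc S_r|\le(1+16d/\lambda)^d$. Put $\mc S=\bigcup_r\mc S_r$.

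Let $\x^\star$ minimize $F$, and take the least $r$ with $r\ge2E$, so that $r\le\max\{\eta,4E\}$. Then $\x^\star\in\mc K_r$. On $\{\check F\le\inf\check F+r\}$ we have $F\le F(\x^\star)+r+2E\le F(\x^\star)+2r$, and convexity extends this bound to $\mc K_r$. The set $(1-\lambda/8)\x^\star+(\lambda/8)\mc K_r$ lies in $\mc K_r$ and contains a ball of radius $\lambda/8$, so it meets $\mc S_r$. On this set, $F\le F(\x^\star)+\lambda r/4\le F(\x^\star)+\lambda E+\eta$.
\end{proof}

We turn to the dictionary. For $\theta\in(0,1]$, set
\[
K=\lfloor\bar B/\theta^2\rfloor,\qquad W=2\sqrt{\bar B}/\theta^2,\qquad n_0=\big\lceil8W^2\theta^{-2}(1+\log2m)\big\rceil .
\]
Write $u_i(\x,\bxi)=\EE\,U_i(\x,\bxi)$. A run of the encoder defines the function $w=\sum_{i\le k}\alpha_iu_i(\x^i,\cdot)$, which we view as an approximation of $\phi_\bxi$. It is used only in the analysis. A dictionary of length $k$ is \emph{valid} if $\|U_i\|\le1$ for all $i$ and
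\begin{equation}\label{eq:valid}
\EE\,\|\phi_\bxi-w\|_\mu^2\le\bar B-k\theta^2,
\end{equation}
where the expectation is over $\bxi\sim\mu$ and the encoder. The empty dictionary is valid, and a valid dictionary has length at most $K$. The following proposition is the key step. Its proof is an energy-decrement argument of the kind used for weak regularity lemmas (\citet{fk}, \citet{ttv}).

\begin{proposition}\label{prop:dict}
Let $\delta\in(0,1)$. There is a procedure that takes an estimator $U$ and a dictionary of length at most $K$, and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item Unless it aborts, it appends zero or more copies of $U$ clipped to $[-W,W]$, keeping the length at most $K$. It returns an estimator $\widehat PU$ whose only samples are those of one run of the new encoder.
\item If the given dictionary is valid and $\|U\|\le1$, then with probability at least $1-\delta$ it does not abort, the new dictionary is valid, and $\|\widehat PU-PU\|\le5\theta$.
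\item It draws at most $2^{\mc O(K)}\log(2m/\delta)$ states from $\mu$. At each of them, it runs at most once the encoder and the entries of a dictionary of length at most $K+1$ obtained by appending such copies.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $U'$ be the clipped estimator and $u=\EE\,U'$. With $k$ the current length, one round of the procedure consists of the following steps.
\begin{enumerate}[label=\arabic*.]
\item Tentatively append $U_{k+1}=U'$. For $j\le k$ and $\x',\x\in\mc G$, let $\Gamma_{j,k+1}(\x',\x)$ estimate $\langle u_j(\x',\cdot),u(\x,\cdot)\rangle$ within $\theta/(2^{K+1}W)$. To obtain it, average products of independent runs of $U_j$ and $U'$ at common draws from $\mu$, and clip to $[-1,1]$.
\item Using fresh draws from $\mu$, estimate $\EE\,\alpha_{k+1}^2$ within $\theta^2$.
\item If the estimate exceeds $7\theta^2$, keep the entry and start a new round, aborting if $k+1>K$. Otherwise remove the entry and return $\widehat PU(\x,\bxi)=\sum_{j\le k}\alpha_j\Gamma_{j,k+1}(\x^j,\x)$.
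\end{enumerate}
There are at most $K+1$ rounds. By \eqref{eq:encoder}, $|\alpha_i|\le2^{i-1}W$. Also $W$ and $\theta^{-2}$ are $\mc O(K)$. Hoeffding's inequality therefore shows that the number of draws in (c) makes all the estimates accurate with probability at least $1-\delta$. The clipping in step 1 does no harm under the hypotheses of (b), since the inner products then lie in $[-1,1]$. Assume these hypotheses and that all estimates are accurate.

\noindent\underline{An entry is kept.} Let $\zeta_0=\max_\x|\avg_{n_0}[U'^+]-PU'|$. Hoeffding's inequality gives $\PP(\zeta_0>a)\le2m\exp(-n_0a^2/(2W^2))$. Integrating,
\[
\EE\,\zeta_0^2\le2W^2(1+\log2m)/n_0\le\theta^2/4 .
\]
We have $PU'(\x,\bxi)=\langle\phi_\bxi,u(\x,\cdot)\rangle$ and $\sum_{j\le k}|\alpha_j|\le2^KW$. Hence, with $w$ built from the first $k$ entries,
\[
\zeta:=\max_\x\big|r_{k+1}(\x)-\langle\phi_\bxi-w,u(\x,\cdot)\rangle\big|\le\zeta_0+\theta/2,
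\qquad\text{so}\qquad\EE\,\zeta^2\le\theta^2 .
\]
Write $\alpha=\alpha_{k+1}$. Since $\|u(\x,\cdot)\|_\mu\le1$ for all $\x$,
\[
\|\phi_\bxi-w-\alpha u(\x^{k+1},\cdot)\|_\mu^2
\le\|\phi_\bxi-w\|_\mu^2-\alpha^2+2|\alpha|\zeta
\le\|\phi_\bxi-w\|_\mu^2-\tfrac12\alpha^2+2\zeta^2 .
\]
A kept entry has $\EE\,\alpha^2\ge6\theta^2$, so the left side of \eqref{eq:valid} falls by at least $\theta^2$. The dictionary stays valid, and in particular the procedure does not abort.

\noindent\underline{The procedure returns.} Now $\EE\,\alpha^2\le8\theta^2$. Since $\widehat PU=\avg_{n_0}[U'^+]-r_{k+1}$ and $\max_\x|r_{k+1}(\x)|=|\alpha|$, we get $\|\widehat PU-PU'\|\le(\frac12+\sqrt8)\theta$. It remains to account for clipping. Let $\pi_\x(\bxi')=\PP(|U(\x,\bxi')|>W)$. Then $\|\pi_\x\|_\mu^2\le\int\pi_\x\,\mathrm d\mu\le W^{-2}$, and so
\[
\PP\big(|U^+(\x,\bxi)|>W\big)=\langle\phi_\bxi,\pi_\x\rangle\le\sqrt{\bar B}/W=\theta^2/2 .
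\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:mu}, $\|PU-PU'\|^2\le\frac{\theta^2}{2}\|U^+\|^2\le\theta^2$. Finally, $\frac12+\sqrt8+1<5$.
\end{proof}

\paragraph{Parameters}
Let $s$ be the largest integer with $s^44^s\le\Lambda$. We take $\kappa$ so large that $363/s\le\beta/4$. Put $\rho_l=2^{1-l}$ for $l\in\mathbb Z$, and let $l^\star$ be the least level with $\rho:=\rho_{l^\star}\le1/(150\sqrt{\bar B}\,\kappa)$. Set
\[
\theta=2^{-s}/s,\qquad\eta=\rho/s,\qquad\delta=\epsilon/(30T^2l^\star),\qquad n_i=i^44^i\quad(i\ge s).
\]
Partition $\mc Z$ along a cubic lattice into $m\le(1+6L/\eta)^d$ cells of diameter at most $\eta/(3L)$. The grid $\mc G$ has one point in each cell, and $[\x]$ is the grid point in the cell of $\x$. Set
\[
b_0=4+\lceil\log_2m\rceil,\qquad s'=\lceil\log_4b_0\rceil,\qquad\lambda=2^{-s'}/s .
\]
For a bounded function $g$ on $\mc Z$, let $\Phi_t[g](\y,\bxi)=\inf_{\x\in\mc X_t(\y,\bxi)}\{c_t(\x,\bxi)+g(\x)\}$. Three further objects depend on the case.
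\begin{itemize}
\item \emph{General case.} We set $b=b_0$, let $\mc F$ consist of the functions that are constant on cells, and let $\Psi_t[g](\y,\bxi)$ be the supremum of $\Phi_t[g](\cdot,\bxi)$ over the cell of $\y$.
\item \emph{Convex case.} We set $b=4+\lceil\log_2J(\lambda,\eta)\rceil$, let $\mc F$ consist of the convex $3L$-Lipschitz functions on $\mc Z$, and let $\Psi_t=\Phi_t$.
\end{itemize}
In both cases $\mc F$ is closed under mixtures, and its members vary by at most $\eta$ on a cell. The map $\Psi_t$ dominates $\Phi_t$ and is nonexpansive in the supremum norm. Moreover,
\begin{equation}\label{eq:Psi}
g\in\mc F,\quad|g-PQ_{t+1}(\cdot,\bxi)|\le a\le1
\quad\Longrightarrow\quad
\Psi_t[g](\cdot,\bxi)\in\mc F,\quad|\Psi_t[g](\cdot,\bxi)-Q_t(\cdot,\bxi)|\le a+\eta .
\end{equation}
In the general case this follows from \ref{A2}. In the convex case, $\Phi_t[g](\cdot,\bxi)$ is convex on $\mc Z^+$ with values in $[-1,2]$, and is therefore $3L$-Lipschitz on $\mc Z$.

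\paragraph{Backward pass}
Set $V_{T+1}^l=0$, and let the dictionaries $\mc D_t^l$ be empty for $t=T+1$ and for $l\le0$. For $t=T,\dots,1$, perform the following steps. Only the first two draw samples, while the last two define estimators.
\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item For $l=1,\dots,l^\star$, apply Proposition~\ref{prop:dict} to $U=(V_{t+1}^l-V_{t+1}^{l-s})/(2\rho_{l-s})$ and a copy of the longer of $\mc D_{t+1}^l$ and $\mc D_t^{l-1}$. Call the resulting dictionary $\mc D_t^l$. Following \eqref{eq:split}, define
\[
Y_t^l=\sum_{j=1}^{l-s}\avg_{n_{l-j}}\big[(V_{t+1}^j-V_{t+1}^{j-1})^+\big]+2\rho_{l-s}\widehat PU .
\]
\item Take the median of $4+\lceil\log_2(m/\delta)\rceil$ runs of $Y_t^{l^\star}$ at $\circ$. Store a function $h_t\in\mc F$ that is within $16\rho/\sqrt\beta$ of this median on $\mc G$. Abort if there is none.
\item For $l\in[l^\star]$, define $\hat g_t^l(\x,\bxi)=\beta h_t(\x)+Y_t^l(\x,\bxi)-\beta Y_t^l(\x,\circ)$. Let $\check g_t^l$ be the median of $b_0$ runs of $\hat g_t^l$, clipped to $[-2,2]$ and extended to be constant on cells. Put $\check g_t^l=0$ for $l\le0$.
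\item For $l\in[l^\star]$, define $V_t^l(\cdot,\circ)=0$. For $\bxi\in\Xi$ in the general case, $V_t^l(\y,\bxi)=\Psi_t[\check g_t^l(\cdot,\bxi)](\y,\bxi)$. In the convex case, run $\check g_t^{l-s'}$ once. For each $\y\in\mc G$, let $\mc S_\y$ be the set that Lemma~\ref{lem:short} assigns to $c_t(\cdot,\bxi)+\check g_t^{l-s'}(\cdot,\bxi)$ on $\mc X_t(\y,\bxi)$. With $M$ the median of $b$ fresh runs of $\hat g_t^l$ at $\bxi$, shared by all $\y$, return
\[
V_t^l(\y,\bxi)=\min_{\x\in\mc S_\y}\;c_t(\x,\bxi)+M([\x]).
\]
\end{enumerate}
During operation, the scheme runs $\check g_t^{l^\star}$ at the observed state $\bxi_t$. It then chooses an $\eta$-minimizer $\x_t$ of $c_t(\cdot,\bxi_t)+\check g_t^{l^\star}(\cdot,\bxi_t)$ over $\mc X_t(\x_{t-1},\bxi_t)$. If the backward pass aborted, it uses $0$ in place of $\check g_t^{l^\star}$.

We compare the estimators with the surrogate value functions given by $\bar Q_{T+1}=0$, $\bar Q_t(\cdot,\circ)=0$ and
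\[
\bar g_t=\beta h_t+R\bar Q_{t+1},\qquad\bar Q_t(\y,\bxi)=\Psi_t[\bar g_t(\cdot,\bxi)](\y,\bxi)\quad(\bxi\in\Xi).
\]
Since $R$ is a strict contraction, errors relative to $\bar Q_t$ do not accumulate over the stages. Let $E_t^l(\bxi)=\sup_{\x\in\mc Z}|\check g_t^l(\x,\bxi)-\bar g_t(\x,\bxi)|$.

\begin{proposition}[Accuracy]\label{prop:acc}
With probability at least $1-\epsilon/(15T)$, the backward pass does not abort and, for all $t\in[T]$ and $l\le l^\star$,
\begin{gather}
\bar Q_t(\cdot,\bxi)\in\mc F,\qquad|\bar g_t-P\bar Q_{t+1}|\le34\rho,\qquad|\bar Q_t-Q_t|\le35(T+1-t)\rho\qquad\text{on }\mc Z\times\Xi,\label{eq:sur}\\
\|E_t^l\|\le\rho_l,\qquad\|V_t^l-\bar Q_t\|\le\rho_l .\label{eq:lev}
\end{gather}
\end{proposition}
\begin{proof}
We use backward induction, conditioning at each step on everything stored so far. The claims about $\bar Q_{T+1}$ and $V_{T+1}^l$ are trivial. Suppose they hold at stage $t+1$ and that all existing dictionaries are valid.

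In Step 1 we have $\|U\|\le1$, so each call succeeds in the sense of Proposition~\ref{prop:dict}(b) with probability at least $1-\delta$. Also $\|V_{t+1}^j-V_{t+1}^{j-1}\|\le3\rho_j$. Lemma~\ref{lem:mu} and \eqref{eq:split} give
\begin{equation}\label{eq:Y}
\|Y_t^l-PV_{t+1}^l\|\le\sum_{i\ge s}\sqrt{2/n_i}\cdot3\cdot2^i\rho_l+10\theta\,2^s\rho_l\le20\rho_l/s .
\end{equation}

Consequently $\|Y_t^{l^\star}-P\bar Q_{t+1}\|\le(20/s+\sqrt2)\rho\le2\rho$. At the atom $\circ$, each coordinate thus has root mean square error at most $4\rho/\sqrt\beta$. By Lemma~\ref{lem:median} with $u=4$, the median in Step 2 is within $16\rho/\sqrt\beta$ of $P\bar Q_{t+1}(\cdot,\circ)$ on $\mc G$ with probability at least $1-\delta$. This function belongs to $\mc F$, so $h_t$ exists, and
\[
|\bar g_t-P\bar Q_{t+1}|=\beta\,|h_t-P\bar Q_{t+1}(\cdot,\circ)|\le32\rho+2\eta\le34\rho .
\]
Each $\bar g_t(\cdot,\bxi)$ is a mixture of members of $\mc F$. Since $35T\rho\le1$, \eqref{eq:Psi} now gives \eqref{eq:sur}. It also follows that $|\bar g_t|\le2$ and $|\bar Q_t|\le2$, which proves \eqref{eq:lev} for $l\le0$.

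For $l\ge1$, let $a=\beta h_t+RV_{t+1}^l$. By \eqref{eq:Y} and Lemma~\ref{lem:mu},
\[
\|\hat g_t^l-a\|\le(1+2\sqrt\beta)\,20\rho_l/s\le60\rho_l/s,\qquad\|a-\bar g_t\|\le(1-\beta/4)\rho_l .
\]
Apply Lemma~\ref{lem:median} at each $\bxi$ and integrate. As $\eta\le\rho_l/s$, we obtain
\[
\|E_t^l\|\le360\rho_l/s+(1-\beta/4)\rho_l+\eta\le\rho_l .
\]
In the general case $|V_t^l-\bar Q_t|\le E_t^l$, and \eqref{eq:lev} follows. In the convex case, apply Lemma~\ref{lem:short} to $F=c_t(\cdot,\bxi)+\bar g_t(\cdot,\bxi)$, noting that $E_t^{l-s'}\le4$. This gives
\[
|V_t^l(\y,\bxi)-\bar Q_t(\y,\bxi)|\le\max_{\x\in\mc S_\y}\big|M([\x])-a([\x],\bxi)\big|+\max_{\x\in\mc G}|a-\bar g_t|(\x,\bxi)+\lambda E_t^{l-s'}(\bxi)+2\eta .
\]
For fixed $\y$ and $\bxi$, the set $\mc S_\y$ is independent of $M$ and has at most $2^b$ points, so Lemma~\ref{lem:median} bounds the first term. No union bound over $\y$ is needed, because our norm takes the maximum outside the expectation. Since $\lambda\rho_{l-s'}=\rho_l/s$, we get $\|V_t^l-\bar Q_t\|\le(1-\beta/4+363/s)\rho_l\le\rho_l$.

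The total failure probability is at most $T(l^\star+1)\delta\le\epsilon/(15T)$.
\end{proof}

Dictionary entries call earlier estimators, which call their own dictionaries. The next result shows that this nesting is charged once per entry, and not once per stage or level.

\begin{proposition}[Cost]\label{prop:cost}
Let $A=4(768\,bs^5)^{1/s}$ and $G=48\,bn_0$, and let $k_t^l$ be the length of $\mc D_t^l$. On every outcome of the backward pass, the $i$th entry of $\mc D_t^l$, including a tentative one, costs at most $2A^lG^{i-1}$, and
\[
\cost(Y_t^l)\le\frac{A^lG^{k_t^l}}{4b},\qquad\cost(V_t^l)\le A^lG^{k_t^l}.
\]
\end{proposition}
\begin{proof}
Step 1 ensures that $k_t^l\ge\max\{k_{t+1}^l,k_t^{l-1}\}$. We argue by induction in the order of construction. Inherited entries satisfy the bound because $A\ge1$. A new entry has position $i>k_{t+1}^l$, and it costs at most $\cost(V_{t+1}^l)+\cost(V_{t+1}^{l-s})\le2A^lG^{i-1}$. With $k=k_t^l$, the encoder therefore costs at most
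\[
n_0\sum_{i\le k}3A^lG^{i-1}\le6n_0A^lG^{k-1}=A^lG^k/(8b).
\]
The averages in $Y_t^l$ cost at most $3A^lG^k\sum_{i\ge s}n_iA^{-i}$. Grouping the indices $i\in[js,(j+1)s)$ gives
\[
\sum_{i\ge s}n_iA^{-i}\le s^5\sum_{j\ge1}\Big(\frac{16}{768\,bs^5}\Big)^j\le\frac1{24b}.
\]
This proves the bound for $Y_t^l$. A run of $V_t^l$ uses $2b$ runs of $Y_t^l$, which cost at most $A^lG^k/2$. In the convex case it also uses at most $2b_0$ runs of $Y_t^{l-s'}$. These cost at most $A^lG^k/2$, because $A^{s'}\ge b_0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Condition on a backward pass that satisfies Proposition~\ref{prop:acc}. By Lemma~\ref{lem:mu}, the law of each $\bxi_t$ has a $\mu$-density of squared norm at most $\bar B$. For $t=1$ this follows from the atom, and for $t\ge2$ the density is a mixture of the $\phi_\bxi$. Hence $\EE\,E_t^{l^\star}(\bxi_t)\le\sqrt{\bar B}\rho$. The choice of $\x_t$, the inequality $\Phi_t\le\Psi_t$ and \eqref{eq:sur} give
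\[
c_t(\x_t,\bxi_t)+P\bar Q_{t+1}(\x_t,\bxi_t)\le\bar Q_t(\x_{t-1},\bxi_t)+2E_t^{l^\star}(\bxi_t)+35\rho .
\]
Take expectations, sum over $t$, and use $\bar Q_1\le Q_1+35T\rho$. The conditional regret is at most $(2\sqrt{\bar B}+70)T\rho\le\epsilon/2$. On every other outcome we still have $|\check g_t^{l^\star}-PQ_{t+1}|\le3$, so each gap in \eqref{eq:regret} is at most $7$. The regret is thus at most $\epsilon/2+7T\cdot\epsilon/(15T)\le\epsilon$.

By Propositions~\ref{prop:dict} and~\ref{prop:cost}, the expected number of samples in Step 1, Step 2 and operation together is at most
\[
T\,l^\star\,2^{\mc O(K)}\log(2m/\delta)\,G^{K+1}A^{l^\star}.
\]
Here $s=(1+o(1))\log_4\Lambda$ and $l^\star=\log_2\kappa+\mc O(1)$, so $l^\star/s=(1+o(1))H$. Further, $K\le\bar B\Lambda/s^2=o(H)$, while $l^\star$, $\log(2m/\delta)$ and $G$ are at most $(d\Lambda)^{\mc O(1)}$. All factors other than $T$ and $A^{l^\star}$ are therefore $(d\Lambda)^{o(H)}$. Since $4^{l^\star}=\mc O(\Lambda^H)$,
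\[
A^{l^\star}=4^{l^\star}(768\,bs^5)^{l^\star/s}\le(b\Lambda)^{(1+o(1))H}.
\]
In the general case $b=\mc O(d\Lambda)$. In the convex case $b=\mc O(d\log(d\Lambda))$, so $b\Lambda\le(d\Lambda)^{1+o(1)}$ uniformly in $d$. Both bounds follow.
\end{proof}

\begin{remark}
We compare Theorem~\ref{thm:main} with the closest results on simulation-based dynamic programming. Mesh methods (\citet{rust}, \citet{bg}, \citet{bsz}) evaluate the transition density. Multilevel estimators of nested expectations (\citet{sw}, \citet{shk}) reach nearly $\epsilon^{-2}$ for a fixed number of stages, with factors that grow exponentially in that number. For discounted problems with finitely many actions, \citet{beck} obtain a polynomial rate whose exponent depends on the discount factor, and \citet{bel1} shows that such a dependence is unavoidable for controlled transitions in high dimension.

The nearest result is due to \citet{bel2}. He attains $\epsilon^{-2+o(1)}$ for the value of a discounted Lipschitz problem with finitely many actions, in fixed dimension, when the transitions have a known modulus of continuity in total variation. His method also combines multilevel estimation with a coarse model, which is a table on a grid of the state space. Our setting offers no such geometry, so the coarse model must be learned from the value functions. We also allow continuous decisions and an undiscounted, growing horizon, and we find that the exponent $2$ then fails without convexity.

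Our bounds are asymptotic. The $o(1)$ terms decay very slowly and the stored tables are exponential in $d$, so we do not propose the method for practical use. In natural families of models, $\beta$ and $B$ deteriorate with $p$; see \citet{bray} for the corresponding point about mesh methods. For a given process, this affects the $o(1)$ terms but not the exponents.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
The auxiliary symbols of this section are independent of those in Section~\ref{sec:upper}. In our hard instances, a state holds a hidden bit that is split into $n$ shares, and each successor inherits a noisy copy of one share. A scheme must combine many successors to learn the bit. A decision maker who knows the kernel profits from it along a single path.

The construction draws on broadcasting on trees (\citet{ekps}), on the use of secret sharing in that model (\citet{mp}), and on secret sharing by linear codes (\citet{massey}). The decisions pass a claim from stage to stage, in the manner of the sum-check protocol (\citet{lfkn}). We begin with the code.

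\begin{lemma}\label{lem:code}
For every $n\ge1$, there are a subgroup $\mc C_+$ of $\{\pm1\}^n$, a coset $\mc C_-$ of it, and a number $\Delta\ge1/10$ with two properties. Every word in either set has Hamming distance exactly $\Delta n$ from the other set. If $I\subseteq[n]$ and $0<|I|<n/10$, then $\prod_{i\in I}z_i$ has mean zero on each set.
\end{lemma}
\begin{proof}
This is the Gilbert--Varshamov argument. The number $v$ of words at distance less than $n/10$ from a given word is at most $2^{0.47n}$, by the entropy bound for binomial sums. Take a maximal binary linear code whose nonzero words have weight at least $n/10$. By maximality, every word is at distance less than $n/10$ from it, so it has at least $2^n/v$ elements. Let $\mc C_+$ be its dual, written multiplicatively. Then $|\mc C_+|\le v$. Since $v^2<2^n$, some word is at distance at least $n/10$ from $\mc C_+$, and we let $\mc C_-$ be its coset. The first property follows by translation. For $0<|I|<n/10$, the indicator of $I$ is not in the original code. Thus $\prod_{i\in I}z_i$ is a nontrivial character of $\mc C_+$ and has mean zero on every coset.
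\end{proof}

Let $\mc C=\mc C_+\cup\mc C_-$, and let $\sigma(\z)=\pm1$ for $\z\in\mc C_\pm$. Fix $\vartheta\in(0,1/2]$. Consider a tree of depth $k$ in which each internal node has countably many children, and each child $c$ has a known index $i(c)\in[n]$. The root has a uniform bit $\sigma$. A node with bit $\sigma$ draws a word $\z$ uniformly from $\mc C_\sigma$, and its children receive independent bits with means $\vartheta z_{i(c)}$.

\begin{proposition}\label{prop:tree}
Suppose that a randomized adaptive strategy inspects a bounded random number $N$ of bits at depth $k$. Let $X$ be the conditional mean of the root bit given the strategy's randomness and the answers. Then
\[
\EE\,X^2\le\omega^k\,\EE\,N,\qquad\text{where }\omega=2^{15}\vartheta^2/n .
\]
\end{proposition}
\begin{proof}
By conditioning, we may assume that the strategy is deterministic. It then has finitely many transcripts. The case $k=0$ is immediate. Let $k\ge1$ and assume the claim for $k-1$.

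A transcript $\tau$ is an intersection of events, one for the subtree of each child $c$ of the root. Let $X_c(\tau)$ be the conditional mean of the bit of $c$ given its event, under a uniform prior on that bit. Let $N_c$ count the inspections in that subtree. For any $\z\in\{\pm1\}^n$, let $\PP_\z$ be the law of the transcript when the root word is $\z$. Let $\PP_0$ be its law when the children have independent uniform bits. Then
\begin{equation}\label{eq:lik}
\PP_\z(\tau)=\PP_0(\tau)\prod_c\big(1+\vartheta z_{i(c)}X_c\big)\;\propto\;\prod_{i=1}^n(1+z_iq_i),
\end{equation}
where the proportionality is in $\z$, and the numbers $q_i=q_i(\tau)\in(-1,1)$ arise by grouping the children by index.

\noindent\underline{From the shares to the root.} Let $r=\lceil n/10\rceil$ and $a=e\|\bm q\|_1/r$. We claim that $|X|\le a$ for every transcript. This is clear if $a=0$ or $a\ge1$. Otherwise, with $u=r/\|\bm q\|_1\ge1$,
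\[
\sum_{|I|\ge r}\prod_{i\in I}|q_i|\le u^{-r}\prod_i(1+u|q_i|)\le a^r\le a .
\]
By Lemma~\ref{lem:code}, the averages $\ell_\pm$ of $\prod_i(1+z_iq_i)$ over $\mc C_\pm$ lie in $[1-a,1+a]$. Hence $|X|=|\ell_+-\ell_-|/(\ell_++\ell_-)\le a$. It follows that
\begin{equation}\label{eq:shares}
X^2\le\frac{100e^2}{n}\sum_iq_i^2 .
\end{equation}

\noindent\underline{From the children to the shares.} Fix $\z$ and $i$, and let $\z'$ be $\z$ with its $i$th sign reversed. By \eqref{eq:lik}, $|q_i|=|\PP_\z-\PP_{\z'}|/(\PP_\z+\PP_{\z'})$. Put $v_c=\vartheta z_iX_c$. The squared Hellinger distance is at most the relative entropy, so
\[
\EE_\z\,q_i^2\le\sum_\tau\frac{(\PP_\z-\PP_{\z'})^2}{\PP_\z+\PP_{\z'}}
\le2\sum_\tau\big(\sqrt{\PP_\z}-\sqrt{\PP_{\z'}}\big)^2
\le2\sum_{c:\,i(c)=i}\EE_\z\log\frac{1+v_c}{1-v_c}.
\]
Let $\PP_\z^c$ be the law obtained from $\PP_\z$ by making the bit of $c$ uniform. Then $\PP_\z=(1+v_c)\PP_\z^c$, so $\EE_\z^c\,v_c=0$ and $\PP_\z^c\le2\PP_\z$. Under $\PP_\z^c$, the other subtrees serve as independent randomness for a strategy on the subtree of $c$. The induction hypothesis therefore gives $\EE_\z^c\,X_c^2\le\omega^{k-1}\EE_\z^c\,N_c\le2\omega^{k-1}\EE_\z\,N_c$. For $|v|\le1/2$,
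\[
(1+v)\log\frac{1+v}{1-v}\le\frac{2v(1+v)}{1-v}\le2v+8v^2 .
\]
Hence $\EE_\z\log\frac{1+v_c}{1-v_c}\le16\vartheta^2\omega^{k-1}\EE_\z\,N_c$. Summing over $c$ and averaging over the root word gives $\EE\sum_iq_i^2\le32\vartheta^2\omega^{k-1}\EE\,N$. The claim follows from \eqref{eq:shares}, since $3200e^2<2^{15}$.
\end{proof}

We now embed many such trees in one MSP problem.

\begin{proposition}\label{prop:inst}
Let $n=d$ in the convex case and $n=dk$ in the general case. Suppose that $2\le k<T$, $\vartheta\in(0,1/2]$ and
\begin{equation}\label{eq:kcond}
\kappa\ge16(k+1)\Big(\frac{40}{(1-\beta)\vartheta}\Big)^k .
\end{equation}
If $B\ge(1+\vartheta^2)^k$, then the corresponding sample complexity $N\in\{\Ncvx,\Ngen\}$ satisfies
\[
100N+1\ge\frac{T}{8(k+1)}\Big(\frac{n}{2^{15}\vartheta^2}\Big)^k .
\]
If the density may depend on the stage, then $B\ge1+\vartheta^2$ suffices.
\end{proposition}
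\begin{proof}
\underline{The process.} Let $S$ be a large multiple of $|\mc C|^k$. Take $\Xi=[n]\times\{\pm1\}\times[S]$ with $\nu$ uniform, and fix any $\bxi_1$. The instances are indexed by the maps $\varphi:[S]\to\mc C^k$ whose fibers have equal size. A state $\bxi$ consists of an index $i$, a bit $\sigma^0$ and a label. The map $\varphi$ assigns to the label hidden words $\z^1,\dots,\z^k$, with bits $\sigma^j=\sigma(\z^j)$. Using primes for the next state, set
\begin{equation}\label{eq:kernel}
f(\bxi'|\bxi)=\beta+(1-\beta)\prod_{j=1}^k\big(1+\vartheta\,z^j_{i'}\,\sigma'^{\,j-1}\big).
\end{equation}
Under $\nu$, the bits are uniform and independent of each other and of the index. Hence $f$ is a density, $f\ge\beta$, and $\int f^2\,\mathrm d\nu\le(1+\vartheta^2)^k$. Also
\begin{equation}\label{eq:mean}
\EE\big[x_{i'}\,\sigma'^{\,j-1}\,\big|\,\bxi\big]=(1-\beta)\,\vartheta\,\x^\top\z^j/n\qquad(\x\in\mathbb R^n,\ j\in[k]).
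\end{equation}

\noindent\underline{The decisions.} In the convex case, let $\mc Z=[-1,1]^n$ and $\gamma=1/2$. In the general case, let $\mc Z=\{\pm1\}^n$ and $\gamma=1$, and identify $\mc Z$ with the regular grid of $2^k$ points per axis in $[-1,1]^d$. Put
\[
a_j=2^{-k}\big((1-\beta)\vartheta\Delta\gamma\big)^j .
\]
Divide the horizon into $J=\lfloor T/(k+1)\rfloor$ blocks, and give the stages of each block the positions $k,k-1,\dots,0$ in this order. At position $k$ and at any leftover stages, the feasible region is $\mc Z$. At positions $k-1,\dots,1$, it is
\[
\mc X(\y,\bxi)=\mc Z\cap\Big(\frac{1+\gamma y_i}{2}\conv\mc C_++\frac{1-\gamma y_i}{2}\conv\mc C_-\Big).
\]
All these stages have constant costs. At position $0$, the feasible region is $\{\gamma\y\}$ and the cost is a constant minus $(a_0/\gamma)x_i\sigma^0$. By Lemma~\ref{lem:code}, for $\z\in\mc C$,
\[
\max_{\x\in\mc X(\y,\bxi)}\frac{\x^\top\z}{n}
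=\frac{1+\gamma y_i\sigma(\z)}2+\frac{1-\gamma y_i\sigma(\z)}2(1-2\Delta)
=1-\Delta+\Delta\gamma y_i\sigma(\z).
\]
Backward induction with \eqref{eq:mean} shows that the constants can be chosen, independently of $\varphi$, so that
\[
Q_t(\y,\bxi)=\tfrac12-a_jy_i\sigma^j\ \text{ at position }j<k,\qquad Q_t=\tfrac12\ \text{ at all other stages}.
\]
Since $a_j\le2^{-k}\le1/4$, assumptions \ref{A1} and \ref{A2} hold for every $L\ge1$. In the convex case, the same formulas hold for $\y\in[-2,2]^d$ and the graphs are convex polyhedra, so \ref{C} holds as well.

At position $k$, the gap of a decision $\x$ is $(1-\beta)\vartheta a_{k-1}\|\x-\z^k\|_1/n$. Let $\hat\sigma$ be the bit of a word of $\mc C$ nearest to $\x$ in the $\ell_1$ norm. If $\hat\sigma\ne\sigma^k$, then $\|\x-\z^k\|_1\ge\Delta n$, and the gap is at least $a_k$. We have $J\ge T/(2k+2)$, so \eqref{eq:kcond} gives $Ja_k\ge8\epsilon$. A scheme with regret at most $\epsilon$ therefore guesses $\sigma^k$ at the start of a block with error probability at most $1/8$, on average over the blocks.

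\noindent\underline{Hiding the words.} Consider such a scheme that draws at most $N$ samples in expectation on every instance. Stop it if it asks for more than $M=\lceil100N\rceil$ samples, and make the remaining guesses arbitrarily. This happens with probability at most $1/100$. At most $M'=2M+T$ labels are then observed or submitted to the simulator.

Choose $\varphi$ uniformly at random, and expose its values only as labels occur. Given the past, a transition produces an index, a bit $\sigma^0$ and words with exactly the law prescribed by \eqref{eq:kernel}. Its label has occurred before with probability at most $M'|\mc C|^k/S$, and otherwise it is uniform among the new labels. If the scheme submits a new label, its words are within $M'|\mc C|^k/S$ of uniform in total variation. Since $M'$ does not depend on $S$, for large $S$ we can couple the interaction, with failure probability at most $1/100$, to an ideal one. In the ideal interaction, transitions always return uniformly chosen new labels, and submitted new labels have independent uniform words. The average error probability there is at most $1/8+2/100<1/4$.

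In the ideal interaction, the states form a forest whose edges are the actual and simulated transitions. We generate in advance countably many children of every node. By \eqref{eq:kernel}, each edge is \emph{active} with probability $1-\beta$. Along an active edge, layer $j-1$ of the child is generated from layer $j$ of the parent as in Proposition~\ref{prop:tree}, independently for different $j$. Here layer $j\ge1$ is the word $\z^j$ and layer $0$ is the bit $\sigma^0$. Along an inactive edge all layers are fresh and uniform, and layer $k$ always is.

Fix a block, and let $v$ be the actual state at its start. For $r=0,\dots,k$, collect layer $k-r$ of every descendant joined to $v$ by a path of $r$ active edges. These variables influence only one another. Conditionally on all indices, labels, edge types and other layers, and on the scheme's own randomness, they form the tree of Proposition~\ref{prop:tree}. Its root bit is the bit $\sigma^k$ of $v$. The scheme sees this tree only through the bits $\sigma^0$ of descendants at depth $k$. Let $N_v$ count those seen before the decision at $v$. Proposition~\ref{prop:tree} gives
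\[
\big(\EE[\hat\sigma\sigma^k]\big)^2\le\omega^k\,\EE\,N_v .
\]
Each of these descendants was returned by the simulator, and a node has at most one ancestor $k$ generations above it. Hence $\sum_vN_v\le M$. The average of $\EE[\hat\sigma\sigma^k]$ over the blocks is at least $1/2$, so $J/4\le\omega^kM$. This proves the bound.

\noindent\underline{Stage-dependent densities.} When leaving position $j\ge1$, keep only the $j$th factor in \eqref{eq:kernel}, and at the other stages use $f=1$. Then $\int f^2\,\mathrm d\nu\le1+\vartheta^2$, and the value functions are unchanged. The same argument applies if an edge is counted as inactive for every layer that its kernel does not transmit.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Take $\vartheta=\sqrt{(\log B)/k}$, so that $(1+\vartheta^2)^k\le B$. The right side of \eqref{eq:kcond} is then $k^{k/2}e^{\mc O(k)}$, and the largest $k$ satisfying \eqref{eq:kcond} is $(1+o(1))H$. The condition $T\ge\log(1/\epsilon)$ gives $\Lambda\le2T$. Thus $2\le k<T$ and $\vartheta\le1/2$ for large $\kappa$. Proposition~\ref{prop:inst} yields
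\[
N\ge T(nk)^ke^{-\mc O(k)} .
\]
Since $k=\Lambda^{1-o(1)}$, this is at least $T(d\Lambda)^{(1-o(1))H}$ for $n=d$ and at least $T(d\Lambda^2)^{(1-o(1))H}$ for $n=dk$, uniformly in $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
In both weakened models, we may use the constant $\vartheta=\min\{1/2,\sqrt{B-1}\}$ for every $k$. For a small constant $c_1>0$ and large $\kappa$, the choice $k=\lfloor c_1\Lambda\rfloor$ satisfies \eqref{eq:kcond} and $2\le k<T$. If $n\ge2^{28}$, then $n/(2^{15}\vartheta^2)\ge2\sqrt n$, and Proposition~\ref{prop:inst} gives $N\ge Tn^{k/2}$ for large $\kappa$. Substituting $n=dk$ and $n=d$ proves the two claims.
\end{proof}

\begin{remark}
The finite state space is only a convenience. Replacing its points by disjoint intervals of equal length gives a continuous-state process with $p=1$. Replacing them by unit cubes centered at points of $\{0,2\}^p$, with $p$ large enough, makes the conditional expectations of $Q_t$ and $Q_t^2$ $1$-Lipschitz in the state. Thus the Lipschitz assumption of \citet{ph} does not improve Theorem~\ref{thm:main} when $p$ is unrestricted. The proof also explains why we need a simulator during operation: only descendants of the realized state carry information about its hidden words. For this reason, Theorem~\ref{thm:main} does not replace the MRST bound when historical trajectories are the only data.
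\end{remark}

\section{Conclusion}
We determined the exponents of the sample complexity of MSP under \ref{A1}--\ref{A3}, for a simulated process and horizons $T\ge\log(1/\epsilon)$. The dimension of the data does not enter them. The decision dimension enters through $d^H$, and the remaining cost per stage is $(T/\epsilon)^{4+o(1)}$ in general and $(T/\epsilon)^{2+o(1)}$ under \ref{C}. These rates depend on the stages sharing one kernel with a bounded $L^2$ norm, and they fail without that property.

Two questions remain open. We use the lower bound $\beta$ to keep errors from accumulating, and we do not know whether the exponents persist without it. We also do not know the optimal power of $T$ when only the first-stage decision is required.

\end{document}
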